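# Where Common Knowledge Distributes over Disjunction under Forwarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apt, Witzel and Zvesper proved that common knowledge distributes over disjunctions of positive formulas when players broadcast only their own facts, and that this can fail when facts are forwarded. Working in their model of forwarding, we determine exactly the finite interaction structures in which the law holds. The criterion can be checked in polynomial time from the list of hyperarcs. If the law fails, it fails for disjuncts of modal depth at most two, and this bound is optimal. For every fixed hypergraph and set of fact owners for which it fails, model checking positive formulas over arbitrarily many facts is coNP-complete; in all other cases it takes polynomial time. We also give a three-player counterexample to the monotonicity lemma that these authors state for forwarding, and characterize the structures for which that lemma is true.

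## 1 Introduction

We study the framework of Apt, Witzel and Zvesper (2009), cited below as [AWZ]. Players broadcast true facts to the hyperarcs of a commonly known hypergraph, and each player observes the set of messages in which he takes part. If players only *tell* their own facts, then the positive (negation-free) formulas obey two laws. They are *monotone*: further messages cannot make them false. And common knowledge *distributes* over their disjunctions.

If players may also *forward* facts, less is known. In [AWZ], distributivity is proved for disjuncts without knowledge operators (Theorem 4.12) and refuted on one five-player graph (Example 4.13). Monotonicity is stated for all hypergraphs (Lemma 4.9). We are interested in how far each law extends.

For example, take three players $s,a,b$ who can talk in pairs, and a fact $p$ initially known only to $s$. If the only message that $a$ sees comes from $b$, then $a$ knows that $s$ has told $b$. Now let $s$ tell $a$, and let $a$ pass the fact on to $b$. Player $a$ can then explain the message from $b$ as an echo of his own, so he loses this knowledge. Moreover, $a$ and $b$ commonly know that $s$ has told one of them, but of neither of them is this commonly known. So both laws fail on a triangle.

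On graphs, both laws turn out to hold exactly when no cycle can be reached from the owner of a fact. On hypergraphs they come apart, as the following cases with a single fact owned by $s$ show.

| Hyperarcs | Monotone | Distributive |
|---|---|---|
| $sa,\ ab,\ sab$ | yes | yes |
| $sab,\ sac$ | no | yes |
| $abd,\ sabd,\ sac,\ sabc$ | no | for disjuncts of depth one, but not two |
| $sa,\ sb,\ ab$ | no | not even for disjuncts of depth one |

In Section 2 we recall the framework and reduce it to the case of one fact. In Section 3 we characterize the monotone structures. In Section 4 we prove the main result, the characterization of the distributive ones. In Section 5 we show that this characterization is decidable in polynomial time, and that it separates polynomial from coNP-complete model checking. We discuss related work in Section 6 and list some open questions in Section 7.

## 2 Preliminaries

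An ***interaction structure*** consists of a finite set $N$ of players, a set $H$ of non-empty subsets of $N$ called ***hyperarcs***, and pairwise disjoint finite sets $At_i$ of facts, for $i\in N$. Player $i$ is the ***owner*** of the facts in $At_i$. A ***group*** is a non-empty set of players.

A message is a triple $(i,A,p)$ with $i\in A\in H$. A ***state*** $(V,M)$ consists of a set $V$ of true facts and a set $M$ of messages, each of which has an explanation. An explanation of $(i,A,p)$ is a sequence of messages about $p$ in $M$, with distinct senders, that ends in $(i,A,p)$. Its first sender owns $p$, each later sender receives the preceding message, and $p\in V$.

Two states are related by $\sim_i$ if they agree on $At_i$ and on the messages to hyperarcs containing $i$. The relation $\sim_G$ is the transitive closure of $\bigcup_{i\in G}\sim_i$. The ***positive formulas*** are given by
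$$\varphi ::= p\mid \varphi\wedge\varphi\mid\varphi\vee\varphi\mid C_G\varphi .$$
The formula $C_G\varphi$ holds in a state if $\varphi$ holds in all $\sim_G$-related states, and $K_i$ abbreviates $C_{\{i\}}$. The ***depth*** of a formula is the nesting depth of its operators $C_G$.

A structure is ***monotone*** if every positive formula true in a state $(V,M)$ is true in all states $(V',M')$ with $V\subseteq V'$ and $M\subseteq M'$. It is ***distributive*** if
$$C_G(\varphi_1\vee\varphi_2)\ \leftrightarrow\ C_G\varphi_1\vee C_G\varphi_2 \tag{$\star$}$$
holds in all states, for all groups $G$ and all positive $\varphi_1,\varphi_2$.

**One fact at a time.** Fix a fact $p$ with owner $s$. We write $(x,A)$ for $(x,A,p)$ and call $A$ its ***audience***. We represent the truth of $p$ by an extra message $*$, which has audience $\{s\}$ and no sender.

A set of messages is ***legal*** if it can be listed so that each sender belongs to the audience of an earlier message. So $\emptyset$ is legal, and every other legal set contains $*$. Unions of legal sets are legal. Hence every set $S$ of messages has a largest legal subset $cl(S)$, which can be computed greedily. We say that $S$ ***informs*** the players in the audiences of $cl(S)$.

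A ***route*** to $y$ is a sequence $y_0,A_1,y_1,\dots,A_k,y_k$ with $y_0=s$, $y_k=y$ and $y_{t-1},y_t\in A_t\in H$. We identify it with the legal set $\{*,(y_0,A_1),\dots,(y_{k-1},A_k)\}$.

A legal set that informs $y$ contains a route to $y$ with distinct players: trace back the first message received by each player. Conversely, messages that have explanations can be listed by the length of a shortest one. So a state is the same thing as a tuple of legal sets, one for each fact. The relations $\sim_i$ act componentwise. So do the relations $\sim_G$, since the components can be changed one at a time. A formula that mentions only $p$ depends only on the component of $p$.

A ***complex*** is a family of groups closed under taking non-empty subsets. Its maximal members are its ***facets***. For a set $M$ of messages, ${\downarrow}M$ is the complex generated by its audiences, and $M_G$ is the set of its messages whose audience includes $G$. We write $M_j$ for $M_{\{j\}}$, and ${\downarrow}A$ for the complex generated by a group $A$.

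**Lemma 2.1.** *For legal sets $M,W$ and groups $G,F$:*

1. *$M\sim_G W$ iff $M_G=W_G$;*
2. *$M\vDash C_Fp$ iff $F\in{\downarrow}M$.*

*Proof.* (1) Each $\sim_i$ with $i\in G$ preserves $M_G$. Conversely, let $M_G=W_G$. Add the messages of $W\setminus M$ to $M$ one by one, following a listing of $W$. All intermediate sets are legal, and each added message is missed by some member of $G$. So $M\sim_G M\cup W$, and likewise $W\sim_G M\cup W$.

(2) The only legal set in which $p$ is false is $\emptyset$. By (1), $M\sim_F\emptyset$ iff $M_F=\emptyset$. ∎

The second item restates Corollary 4.4 and Lemma 4.5 of [AWZ].

A ***realization*** of a pair $(G,X)$ is a legal set $M$ with $M_G=X$. A pair that has a realization is a ***view***. So the $\sim_G$-classes are the sets of realizations of the views $(G,X)$. A complex $\Delta$ ***explains*** $(G,X)$ if some realization $M$ has ${\downarrow}M\subseteq\Delta$. Put
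$$S(G,X,\Delta):=X\cup\{m\mid \text{the audience of $m$ is in $\Delta$ and does not include $G$}\}.$$

**Fact 2.2.**

1. *If $M$ is legal, then adding messages with audiences in ${\downarrow}M$ yields a legal set with the same complex.*
2. *Suppose all audiences in $X$ include $G$ and belong to $\Delta$. Then $\Delta$ explains $(G,X)$ iff $X\subseteq cl(S(G,X,\Delta))$.*

*Proof.* (1) The new senders are already informed. (2) A realization with complex inside $\Delta$ is a legal subset of $S(G,X,\Delta)$. Conversely, if $cl(S(G,X,\Delta))$ contains $X$, then it is such a realization. ∎

We compare states by the standard notion of simulation. A relation $R$ on legal sets is a ***simulation*** if for all $(M,W)\in R$:

- $M\neq\emptyset$ implies $W\ne\emptyset$;
- for every player $j$ and every $W'\sim_jW$ there is $M'\sim_jM$ with $(M',W')\in R$.

We write $M\preceq W$ if $(M,W)$ belongs to some simulation. A realization $M$ of a view is ***weakest*** if $M\preceq W$ for all realizations $W$ of that view.

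**Lemma 2.3.**

1. *If $\sigma,\tau$ are states with $\sigma\preceq\tau$ in every component, then each positive formula true in $\sigma$ is true in $\tau$.*
2. *Suppose that for every fact, every view has a weakest realization. Let $\sigma^G$ arise from $\sigma$ by replacing each component $M$ with a weakest realization of $(G,M_G)$. Then $\sigma\vDash C_G\varphi$ iff $\sigma^G\vDash\varphi$, for all positive $\varphi$. In particular, the structure is distributive.*

*Proof.* (1) We use structural induction, in which only the case $C_G\varphi$ needs an argument. Let $\sigma\vDash C_G\varphi$ and $\tau\sim_G\tau'$. Matching a path from $\tau$ to $\tau'$ step by step gives $\sigma'\sim_G\sigma$ with $\sigma'\preceq\tau'$ in every component. Since $\sigma'\vDash\varphi$, also $\tau'\vDash\varphi$.

(2) The state $\sigma^G$ lies in the $\sim_G$-class of $\sigma$. By (1), its positive formulas hold throughout this class. ∎

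## 3 Monotonicity

We first make the example from the introduction precise.

**Example 3.1.** Let $N=\{s,a,b\}$, let $H$ consist of the three pairs, and put
$$M=\{*,\ (s,\{s,b\}),\ (b,\{a,b\})\},\qquad W=M\cup\{(s,\{s,a\}),\ (a,\{a,b\})\}.$$
Every realization of $(\{a\},M_a)$ contains $(s,\{s,b\})$, since nothing else can inform $b$ before he sends. So $M\vDash K_aC_{\{s,b\}}p$. On the other hand, $W\setminus\{(s,\{s,b\})\}$ is legal, and $a$ cannot distinguish it from $W$. So $W\nvDash K_aC_{\{s,b\}}p$, although $M\subseteq W$. ∎

This contradicts Lemma 4.9 of [AWZ]. No other proof in that paper depends on the lemma.

To state when the lemma is true, call a route to $y$ ***finest*** if each of its hyperarcs is contained in some hyperarc of every route to $y$. Equivalently, its complex is included in the complex of every legal set that informs $y$.

**Theorem 3.2.** *An interaction structure is monotone iff for every owner $s$, every player who has a route from $s$ has a finest one. Every monotone structure is distributive.*

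*Proof.* ($\Rightarrow$) We begin with a claim.

*Claim.* Let $M$ be legal and $x\in A\in H\cap{\downarrow}M$. Let $\mathcal Q$ be the family of legal sets $Q$ that inform $x$ and have $A\notin{\downarrow}Q$. If $\mathcal Q\neq\emptyset$, then ${\downarrow}Q'\subseteq{\downarrow}M$ for some $Q'\in\mathcal Q$.

To see this, put $m=(x,A)$ and
$$\varphi=\bigvee_{Q'\in\mathcal Q}\ \bigwedge_{F\in{\downarrow}Q'}C_Fp .$$
In a listing of any realization of $(A,\{m\})$, the messages before $m$ form a member of $\mathcal Q$. So for $Q\in\mathcal Q$ we have $Q\cup\{m\}\vDash C_A\varphi$. By monotonicity, $M\cup Q\cup\{m\}\vDash C_A\varphi$. This set is $\sim_A$-related to $M\cup\{m\}$, whose complex is ${\downarrow}M$. Hence $M\cup\{m\}\vDash\varphi$, and the claim follows by Lemma 2.1.

Now let $M$ be a route $y_0,A_1,\dots,A_k,y_k$ to $y$ whose complex is minimal among those of the legal sets that inform $y$. Suppose that ${\downarrow}M\not\subseteq{\downarrow}Q$ for some route $Q$ to $y$. Choose a facet $A$ of ${\downarrow}M$ outside ${\downarrow}Q$, and let $t$ be the last index with $A_t=A$. The set
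$$Q\cup\{(y_k,A_k),\dots,(y_{t+1},A_{t+1})\}$$
is legal and informs $y_t$, and its complex omits $A$. By the claim, some legal $Q'$ informs $y_t$ and has ${\downarrow}Q'\subseteq{\downarrow}M\setminus\{A\}$. Adding $(y_t,A_{t+1}),\dots,(y_{k-1},A_k)$ to $Q'$ informs $y$ within ${\downarrow}M\setminus\{A\}$. This contradicts minimality, so $M$ is finest.

($\Leftarrow$) Fix a fact, and let $Q_x$ denote a finest route to $x$. Given a view $(G,X)$, let $\widehat X$ consist of $X$ and of all messages of $Q_x\setminus(Q_x)_G$, where $x$ ranges over the senders in $X$.

We show that $X\subseteq cl(\widehat X)$, by induction along a listing of some realization of the view. This is clear for $*$. Consider $(x,A)\in X$. The messages listed before it inform $x$, so each audience $B$ of $Q_x$ is contained in the audience of one of them. If $G\subseteq B$, that earlier message is in $X$, and by the induction hypothesis $\widehat X$ informs all of $B$. If $G\not\subseteq B$, the message of $Q_x$ itself belongs to $\widehat X$. Proceeding along $Q_x$, we see that $\widehat X$ informs every player on this route, including $x$.

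This also shows that $\widehat X$ informs all its senders, so it realizes $(G,X)$. Since the routes $Q_x$ are finest, for every legal $W$,
$${\downarrow}X\subseteq{\downarrow}W\quad\text{implies}\quad{\downarrow}\widehat X\subseteq{\downarrow}W. \tag{1}$$

It follows that $\{(M,W)\mid{\downarrow}M\subseteq{\downarrow}W\}$ is a simulation. Indeed, if $W'\sim_jW$, then ${\downarrow}M_j\subseteq{\downarrow}W_j\subseteq{\downarrow}W'$, and we can take $M'=\widehat X$ for the view $(\{j\},M_j)$. Monotonicity now follows from Lemma 2.3(1). By (1), each $\widehat X$ is a weakest realization, so distributivity follows from Lemma 2.3(2). ∎

This condition is easy to check. For each $y$, collect the hyperarcs $A$ such that deleting all hyperarcs that include $A$ disconnects $y$ from $s$. A finest route to $y$ exists iff the collected hyperarcs connect $s$ to $y$.

## 4 Distributivity

Distributivity is governed by two conditions on the pair $(H,s)$. The first is the following.

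> **(D1)** Among the complexes of the realizations of any view $(G,X)$ there is a least one.

We denote this complex by $L(G,X)$.

Call a group $A$ ***accessible*** if it is a facet of ${\downarrow}M$ for some legal $M$. Let $X^A$ be the set of all messages with audience exactly $A$. If $A$ is a facet of ${\downarrow}M$, then $M\cup X^A$ realizes $(A,X^A)$ and has the same complex as $M$. Conversely, $A$ is then a facet of the complex of every realization of $(A,X^A)$. So, whenever it exists,
$$P_A:=L(A,X^A)$$
is the least complex of a legal set that has $A$ as a facet. It describes what the members of $A$ can commonly infer from messages addressed to exactly $A$.

The second condition compares these inferences for nested audiences.

> **(D2)** If $A$ is a facet of $L(G,X)$, the group $B\supseteq A$ is accessible, and $G\not\subseteq B$, then $P_A\subseteq P_B$.

Intuitively, $G$ can infer that the fact has reached $A$, but cannot tell whether it was sent to $A$ or to $B$. The condition says that the larger audience must not allow fewer inferences than the smaller one.

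**Theorem 4.1.** *For any interaction structure, the following are equivalent:*

1. *it is distributive;*
2. *$(\star)$ holds for all groups $G$ and all positive $\varphi_1,\varphi_2$ of depth at most two;*
3. *(D1) and (D2) hold for every owner $s$.*

*Proof.* (1) ⇒ (2) is trivial.

(2) ⇒ (3). By induction, (2) extends to finite disjunctions. For (D1), consider a view $(G,X)$. If $X=\emptyset$, then $\emptyset$ is a realization and we are done. Otherwise put $\psi_M=\bigwedge_{F\in{\downarrow}M}C_Fp$ for each realization $M$. All realizations satisfy $\bigvee_M\psi_M$. By (2), they all satisfy one and the same $\psi_M$, and then ${\downarrow}M$ is least.

For (D2), we may assume $B\ne A$, so that $B\in H$. Let $M$ be a realization with ${\downarrow}M=L(G,X)$, let $F\in P_A$, and put
$$\theta=\bigvee_{z\notin A}C_{A\cup\{z\}}p .$$
Every realization $W$ has $A\in{\downarrow}W$. If $A$ is not a facet of ${\downarrow}W$, then $W\vDash\theta$. If it is, then it is also a facet of ${\downarrow}W'$ for every $W'\sim_AW$, so $W\vDash C_AC_Fp$. Thus $M\vDash C_G(\theta\vee C_AC_Fp)$. Since $M\nvDash\theta$, by (2) every realization satisfies $C_AC_Fp$.

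Let $T$ be the set of all messages whose audience includes $A$ and is included in $B$. Then $M\cup T$ is legal, since we can first add a message $(x,B)$ with $x\in A$. It realizes $(G,X)$ because $G\not\subseteq B$, so it satisfies $C_AC_Fp$. As $A$ is a facet of ${\downarrow}M$, we have $(M\cup T)_A=T$, and $B$ is a facet of ${\downarrow}(M\cup T)$. Hence $P_B\subseteq{\downarrow}M\cup{\downarrow}B$.

Take a legal $Q$ with ${\downarrow}Q=P_B$. By the last inclusion, $Q_A\subseteq T$. So $Q\cup T$ is a legal set with complex $P_B$ that is $\sim_A$-related to $M\cup T$. It therefore satisfies $C_Fp$, that is, $F\in P_B$.

(3) ⇒ (1). Fix a fact. By Lemma 2.3, it suffices to find a weakest realization of each view. We first note:

> $(\dagger)$ If $W$ realizes $(G,X)$, $A$ is a facet of $L(G,X)$, and $B\supseteq A$ is a facet of ${\downarrow}W$, then $P_A\subseteq P_B$.

Indeed, if $G\subseteq B$, then $B\in{\downarrow}X\subseteq L(G,X)$, so $B=A$. Otherwise (D2) applies.

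As Example 3.1 suggests, redundant messages weaken knowledge. So a weakest realization should have the least complex, but as many messages as possible within it. Let $R$ consist of the pairs $(M,W)$ of legal sets such that:

- (a) $M=S(G,W_G,{\downarrow}M)$ for some group $G$;
- (b) ${\downarrow}M\subseteq{\downarrow}W$;
- (c) $P_A\subseteq P_B$ whenever $A$ is a facet of ${\downarrow}M$, $B$ is a facet of ${\downarrow}W$, and $A\subseteq B$.

By Fact 2.2(1), the set $S(G,X,L(G,X))$ realizes the view $(G,X)$ and has complex $L(G,X)$. By $(\dagger)$, it is $R$-related to every realization. It remains to show that $R$ is a simulation.

The first requirement follows from (b). For the second, let $(M,W)\in R$, with $G$ as in (a), and let $W'\sim_jW$. Put $G'=G\cup\{j\}$ and $X'=W'_{G'}$. Note that $X'=W_{G'}=M_{G'}$. Define
$$\Delta=L(G',X')\ \cup\ \bigcup\{P_A\mid A\text{ is a facet of }{\downarrow}M,\ j\in A\},\qquad M'=S(G',X',\Delta).$$
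Each complex in this union is included in ${\downarrow}M$, so $\Delta\subseteq{\downarrow}M$.

*Step 1: $M'$ is legal and ${\downarrow}M'=\Delta$.* A realization of $(G',X')$ with least complex is a legal subset of $M'$. So ${\downarrow}X'\subseteq L(G',X')\subseteq{\downarrow}cl(M')$.

Next, let $P_A$ occur in the union, and take a legal $Q$ with ${\downarrow}Q=P_A$. We show, by induction along a listing of $Q$, that each audience $B$ of $Q$ lies in ${\downarrow}cl(M')$. If $G'\subseteq B$, then $B\in{\downarrow}M$ gives $B\in{\downarrow}M_{G'}={\downarrow}X'$. Otherwise the message itself is in $M'$, and its sender, if it has one, is informed by the induction hypothesis.

Hence $\Delta\subseteq{\downarrow}cl(M')\subseteq{\downarrow}M'\subseteq\Delta$. In particular, $M'$ informs all its senders.

*Step 2: $M'\sim_jM$.* Let $m$ be a message with audience $B\ni j$. If $G\subseteq B$, then $m\in M$ iff $m\in X'$ iff $m\in M'$. If $G\not\subseteq B$, then $m\in M$ iff $B\in{\downarrow}M$, by (a), and $m\in M'$ iff $B\in\Delta$. These conditions agree, because $\Delta\subseteq{\downarrow}M$ and $\Delta$ contains all facets of ${\downarrow}M$ that contain $j$.

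*Step 3: $(M',W')\in R$.* Condition (a) holds with $G'$. For the other two, note that ${\downarrow}W$ and ${\downarrow}W'$ have the same facets containing $j$.

For (b), we have $L(G',X')\subseteq{\downarrow}W'$. A facet $A\ni j$ of ${\downarrow}M$ lies in a facet $B$ of ${\downarrow}W$, which is also a facet of ${\downarrow}W'$. So $P_A\subseteq P_B\subseteq{\downarrow}W'$.

For (c), let $A'$ be a facet of $\Delta$ and let $B'\supseteq A'$ be a facet of ${\downarrow}W'$. If $A'\in L(G',X')$, then $A'$ is a facet of that complex and $(\dagger)$ applies. Otherwise $A'$ is a facet of $P_A=L(A,X^A)$ for some facet $A\ni j$ of ${\downarrow}M$. Two cases arise.

*Case 1.* $A\not\subseteq B'$. Then (D2), applied to the view $(A,X^A)$, gives $P_{A'}\subseteq P_{B'}$.

*Case 2.* $A\subseteq B'$. Then $j\in B'$, so $B'$ is a facet of ${\downarrow}W$, and $P_A\subseteq P_{B'}$ by (c) for $(M,W)$. Also $P_{A'}\subseteq P_A$, since $P_A$ is the complex of a legal set and has $A'$ as a facet. ∎

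We now show that distributivity is strictly weaker than monotonicity, and that depth two cannot be replaced by depth one. Both examples use the following observation.

**Fact 4.2.** *If $H$ is the union of two chains under inclusion, then (D1) holds for every $s$.*

*Proof.* Let $(G,X)$ be a view. If $X\subseteq\{*\}$, then $X$ is itself a realization. Otherwise $X$ contains a message to a hyperarc $D$, say in the first chain. Every hyperarc of that chain that does not include $G$ is a subset of $D$. So the complex of a realization is generated by ${\downarrow}X$, the group $\{s\}$, and at most one hyperarc of the second chain. These complexes are linearly ordered. ∎

**Example 4.3.** Let $H=\{\{s,a,b\},\{s,a,c\}\}$, and let $s$ be the only owner. Condition (D1) holds by Fact 4.2. Condition (D2) holds because accessible groups $A\subsetneq B$ exist only for $A=\{s\}$, and $P_{\{s\}}=\{\{s\}\}$. So the structure is distributive. It is not monotone, since $a$ has no finest route. ∎

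**Example 4.4.** Let there be a single fact $p$, owned by $s$, and let $H$ consist of
$$A=\{a,b,d\}\subset B=\{s,a,b,d\},\qquad E=\{s,a,c\}\subset D=\{s,a,b,c\}.$$
Every positive formula $\varphi$ of depth at most one is equivalent to one built from formulas $C_Fp$ by $\wedge$ and $\vee$. So it stays true when the complex grows. By Fact 4.2, $C_G\varphi$ holds iff $\varphi$ holds in a realization with least complex. Hence $(\star)$ holds for all disjuncts of depth at most one.

Now let $M=\{*,(s,E),(a,A),(b,D)\}$. We claim that
$$M\vDash K_c\,(C_{\{s,d\}}p\ \vee\ K_dK_cp).$$
Player $c$ knows that $b$ was informed through $A$ or $B$. If $B$ was used, the first disjunct holds. If not, then $d$ sees a message to $A$ and none to $B$. He can deduce that $s$ has sent to $E$ or $D$, so the second disjunct holds.

However, $c$ knows neither disjunct. The first is false in $M$. The second is false in $\{*,(s,E),(s,B),(b,D)\}$, where $d$ considers $\{*,(s,B)\}$ possible. ∎

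For graphs the two laws coincide. They also coincide for the complete hypergraph, which in [AWZ] models a network unknown to the players.

**Corollary 4.5.**

1. *If all hyperarcs have two elements, then monotonicity and distributivity each hold iff the connected component of every owner is a tree.*
2. *If $H$ is complete and there is at least one fact, then each holds iff $|N|\le2$.*

*Proof.* In a tree, and with at most two players, finest routes exist, so Theorem 3.2 gives both laws.

Otherwise there is a path of two-element hyperarcs from an owner $s$ to a cycle of such hyperarcs. Choose it so that it meets the cycle only in its last player $c$. Take an edge $G=\{a,b\}$ of the cycle that avoids $c$, and let $X=\{(a,G),(b,G)\}$. This view can be realized by going round the cycle from $c$ in either direction. The only hyperarcs with more than one element common to the two complexes are $G$ and the edges of the path, and these cannot inform $a$ or $b$. So (D1) fails, and with it both laws. ∎

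## 5 Complexity

Conditions (D1) and (D2) range over exponentially many views. We show that polynomially many suffice. Fix an owner $s$. A ***$\Delta$-walk*** is a sequence of players in which any two consecutive ones share a hyperarc that belongs to $\Delta$.

**Lemma 5.1.** *Let $(G,X)$ be a view, and let $\Delta\supseteq{\downarrow}X\cup\{\{s\}\}$ be a complex that does not explain it. Let $I$ be the set of players informed by $S(G,X,\Delta)$.*

1. *Every hyperarc in $\Delta$ that meets $I$ and does not include $G$ is a subset of $I$.*
2. *Some message $(y,D)\in X$ has $y\notin I$.*
3. *Suppose that $\Delta\cup\{F\}$ is a complex that explains $(G,X)$. Then $F\in H$ and $G\not\subseteq F$. For each $y$ as in (2), some $\Delta$-walk outside $I$ leads from a member of $F$ to $y$. Moreover, $F$ meets a facet $E$ of ${\downarrow}cl(S(G,X,\Delta))$. If $P_E$ exists, then $P_E\subseteq\Delta$ and all its members are subsets of $I$.*

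*Proof.* Item (1) holds by the definition of $S$, and (2) by Fact 2.2.

For (3), note that $s\in I$. Take a route to $y$ inside a realization whose complex is included in $\Delta\cup\{F\}$. Consider the message sent by the last player of $I$ on this route. Its audience is not a subset of $I$, so the message is not in $S(G,X,\Delta)$. Its audience is therefore $F$. So $F$ is a hyperarc that meets $I$, and $G\not\subseteq F$ because $F\notin{\downarrow}X$. The part of the route after the last use of $F$ is the required walk. Finally, a player in $F\cap I$ lies in some facet $E$ of ${\downarrow}cl(S(G,X,\Delta))$, and $P_E$ is included in that complex. ∎

Assume now that $P_A$ exists for every accessible $A$. For a group $G$ with $|G|\le2$ and accessible groups $E,E'$, put $\Gamma_0=P_E\cup P_{E'}$. Let $I_0$ be the set of players occurring in $\Gamma_0$. Let $X_0$ be the set of all messages whose audience is in $\Gamma_0$ and includes $G$. A ***link*** to $y$ is defined like a route to $y$, except that it may start anywhere in $I_0$ and none of its hyperarcs includes $G$.

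The ***test views*** are the views $(G,X)$ of the following two kinds, for all such $G,E,E'$.

- *First kind.* $X=X_0\cup\{(y,D)\}$, where $y\in D\in H$ and $G\subseteq D$.
- *Second kind.* Choose $F_1,F_2\in H$ and a player $y_0$. Let $\Delta^*$ be the complex of all groups that include neither $F_1$ nor $F_2$. Let $I^*$ be the set of players who have a link with all hyperarcs in $\Delta^*$. Let $J$ be the set of players reached from $y_0$ by $\Delta^*$-walks outside $I^*$. Then
$$X=X_0\cup\{(y,D)\mid y\in J\cap D,\ G\subseteq D\in H\cap\Delta^*\}.$$

There are polynomially many test views.

**Fact 5.2.** *Let $X=X_0\cup\{(y,D)\}$ be as in the first kind, with $y\notin I_0$. Every link $\lambda$ to $y$ yields a realization of $(G,X)$ with complex $\Gamma_0\cup{\downarrow}\lambda\cup{\downarrow}D$. Every realization contains a link to $y$.*

*Proof.* The set of all messages with audience in $\Gamma_0$ is legal. Adding $\lambda$ and $(y,D)$ to it gives the required realization.

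Conversely, in a realization, take a route to $y$ among the messages listed before $(y,D)$. Its part from the last player of $I_0$ onwards uses no message of $X$, so it is a link. ∎

**Lemma 5.3.** *Suppose that $P_A$ exists for every accessible $A$. If every test view has a least complex, then (D1) holds. If, in addition, (D2) holds for the test views, then it holds for all views.*

*Proof.* **(D1).** Suppose that the realizations of a view $(G_1,X_1)$ have two distinct minimal complexes $\Gamma,\Gamma'$. Then $\Gamma\cap\Gamma'$ includes ${\downarrow}X_1$ and contains $\{s\}$, but does not explain the view. Extend it to a maximal complex $\Delta$ that does not explain the view. Choose minimal groups $F\in\Gamma\setminus\Delta$ and $F'\in\Gamma'\setminus\Delta$. Then $F\ne F'$, and both $\Delta\cup\{F\}$ and $\Delta\cup\{F'\}$ are complexes that explain the view.

Apply Lemma 5.1 to $F$ and to $F'$, with the same message $(y,D)$. We obtain a set $I$, accessible groups $E$ and $E'$ meeting $F$ and $F'$ respectively, and a $\Delta$-walk $y_0,\dots,y_k$ outside $I$. This walk passes through $y$ and has $y_0\in F$ and $y_k\in F'$.

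Choose $G\subseteq G_1$ with $|G|\le 2$ that is included in neither $F$ nor $F'$. We use the test views for $G,E,E'$. Since $I_0\subseteq I$, Lemma 5.1(1) shows that every link to a player on the walk has a hyperarc outside $\Delta$.

Call an index $u$ *marked* if $y_u$ lies in a hyperarc $D_u\in\Delta$ that includes $G$. The index of $y$ is marked. A step of the walk with an unmarked end uses a hyperarc that does not include $G$. So the last marked index has a link inside $\Delta\cup\{F'\}$, obtained by using $F'$ and then following the walk backwards.

For each marked $u$ such that $y_u$ has a link, consider the test view $(G,X_0\cup\{(y_u,D_u)\})$. Choose a link $\lambda_u$ to $y_u$ inside a realization with least complex. By Fact 5.2, and since $\Gamma_0\cup{\downarrow}D_u\subseteq\Delta$,
$${\downarrow}\lambda_u\subseteq\Delta\cup{\downarrow}\lambda\quad\text{for every link $\lambda$ to $y_u$.} \tag{2}$$

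Let $t$ be the first such index with $F\notin{\downarrow}\lambda_t$. It exists, because by (2) the last marked index qualifies. Let $F''$ be a hyperarc of $\lambda_t$ outside $\Delta$. Then $F''\notin\Delta\cup\{F\}$, so $F''\not\subseteq F$. By (2), for every marked $u\le t$, the complex of each link to $y_u$ contains $F$ or $F''$.

Let $(G,X)$ be the pair of the second kind for $F,F'',y_0$. Note that $\Delta\subseteq\Delta^*$. No $y_u$ with $u\le t$ belongs to $I^*$. Otherwise its link inside $\Delta^*$ would extend along the walk to the first marked index $v\ge u$, and $v\le t$, contrary to the previous paragraph. So $y_0,\dots,y_t\in J$, and $(y_t,D_t)\in X$.

We can realize $(G,X)$ by taking all messages with audience in $\Gamma_0$, any link to a player of $J$, and all messages with sender in $J$ and audience in $\Delta^*$. With the link consisting of $F$ alone, the resulting complex omits $F''$. With the link $\lambda_t$, it omits $F$. So $(G,X)$ is a test view, and its least complex is included in $\Delta^*$. But $S(G,X,\Delta^*)$ informs only players of $I^*$, and hence does not inform $y_t$. This contradicts Fact 2.2(2).

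**(D2).** Suppose that (D2) fails for a view $(G_1,X_1)$ and groups $A\subseteq B$. Then $A\neq\{s\}$. Also $A\notin{\downarrow}X_1$, because $A$ is a facet that does not include $G_1$. So Lemma 5.1 applies with $\Delta=L(G_1,X_1)\setminus\{A\}$ and $F=A$, and yields $I$, $E$ and a walk.

Choose $g\in G_1\setminus B$, and put $G=\{g\}$ and $E'=E$. Let $y$ be the first player on the walk who lies in a hyperarc $D\in\Delta$ containing $g$. Then $y$ has a link inside $\Delta\cup\{A\}$, and by Lemma 5.1(1) none inside $\Delta$. By Fact 5.2, the least complex of the test view $(G,X_0\cup\{(y,D)\})$ is included in $\Delta\cup\{A\}$ and contains $A$. So $A$ is one of its facets. Since $g\notin B$, condition (D2) fails for this test view. ∎

**Theorem 5.4.** *Given $N$, the list of hyperarcs and the set of owners, distributivity can be decided in polynomial time.*

*Proof.* We treat each owner separately and represent a complex by the audiences it contains. By Fact 2.2(2), we can test in polynomial time whether a complex explains a pair $(G,X)$, and in particular whether the pair is a view.

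Call an audience $B$ *forced* by a view if the complex of all groups not including $B$ fails to explain it. Thus $B$ is forced iff it lies in the complex of every realization. The view has a least complex iff the complex generated by the forced audiences explains it, and that complex is then $L(G,X)$. So least complexes can be tested for and computed in polynomial time.

First do this for the views $(A,X^A)$, where $A$ ranges over the audiences. If one of them has no least complex, (D1) fails. Otherwise we have all accessible groups $A$ and all $P_A$. Now construct the test views and check (D1) and (D2) on them. Lemma 5.3 and Theorem 4.1 show that the answer is correct. ∎

Finally, we show that every failure of distributivity makes reasoning hard. Fix $N$, $H$ and a group $O$. The ***model checking problem*** for $(H,O)$ takes as input a finite set of facts owned by members of $O$, a state and a positive formula. It asks whether the formula is true in the state.

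**Theorem 5.5.** *If (D1) and (D2) hold for every $s\in O$, then the model checking problem for $(H,O)$ is solvable in time polynomial in the input and the size of $H$. Otherwise it is coNP-complete, already for formulas of depth at most three.*

*Proof.* In the first case we evaluate the formula recursively. By Lemma 2.3(2), we can evaluate $C_G\varphi$ in $\sigma$ by evaluating $\varphi$ in the single state $\sigma^G$. Its components have the form $S(G,X,L(G,X))$, so they can be computed as in the previous proof. Each occurrence of a subformula is visited once.

For membership in coNP, we certify falsity recursively. We choose a false conjunct of a conjunction and treat both disjuncts of a disjunction. For $C_G\varphi$ we guess a $\sim_G$-related state in which $\varphi$ is false. This needs one state for each occurrence of an operator, and $\sim_G$ can be checked by Lemma 2.1.

For hardness, suppose that (D1) or (D2) fails for $s\in O$. Apply Theorem 4.1 to the structure with one fact $p$, owned by $s$. We obtain a view $(G,X)$ and positive formulas $\varphi_0(p),\varphi_1(p)$ of depth at most two. Every realization satisfies at least one of them, some realization $M^0$ satisfies only $\varphi_0$, and some realization $M^1$ satisfies only $\varphi_1$.

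Let $\delta$ be a propositional formula in disjunctive normal form, with variables $x_1,\dots,x_n$. Take facts $p_1,\dots,p_n$ owned by $s$. Let $\delta'$ arise from $\delta$ by replacing each literal $x_i$ with $\varphi_1(p_i)$ and each literal $\neg x_i$ with $\varphi_0(p_i)$. We claim that
$$(M^0,\dots,M^0)\vDash C_G\delta'\quad\text{iff}\quad\delta\text{ is a tautology.}$$
If an assignment $e\in\{0,1\}^n$ falsifies $\delta$, then the $\sim_G$-related state $(M^{e_1},\dots,M^{e_n})$ falsifies $\delta'$. Conversely, let $\delta$ be a tautology. In any $\sim_G$-related state, choose $e$ so that each $\varphi_{e_i}(p_i)$ holds. Some disjunct of $\delta$ is true under $e$, and its translation is true in that state. Since the tautology problem for disjunctive normal forms is coNP-complete, the result follows. ∎

By Corollary 4.5, the hard case includes three players who do not know the hypergraph.

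## 6 Conclusions and related work

We have determined the structures in which two laws of telling, Lemma 3.2 and Theorem 3.5 of [AWZ], remain valid under forwarding. Theorem 4.12 of that paper says that disjuncts of depth zero never violate distributivity. Our results complete this picture. Depth one can violate it, depth two can do so when depth one does not, and greater depth excludes no further structure. To our knowledge, neither law had been characterized before.

Witzel, Apt and Zvesper (2009) apply the framework to the iterated elimination of strategies. There the players communicate only their own preferences, so Example 3.1 does not bear on that application.

The inference of knowledge from the possible routes of a message was studied by Pacuit and Parikh (2007), in a model based on histories. Sietsma and Apt (2013), from whom we borrow the term "legal", characterize common knowledge of messages in email exchanges. There a forward contains the original message, so the recipient sees the chain of forwards behind it. Apt and Wojtczak (2017, Theorem 6) prove that positive formulas are monotone in a logic of gossip in which agents see the order of their calls. In contrast, Example 3.1 relies on the fact that a player sees only the *set* of his messages.

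The connection between a disjunction property and the existence of least informative models goes back to the honest formulas of Halpern and Moses (1985). It was developed for general modal systems, and for positive knowledge in particular, by van der Hoek, Jaspars and Thijsse (1999). Lemma 2.3 is an instance of this idea. Our contribution is to identify the hypergraphs for which such models exist, and to construct them in cases where monotonicity fails.

Similarly, deriving coNP-hardness from the failure of a disjunction property is a known method in description logic; see Lutz and Wolter (2017, Theorems 3.10 and 3.11). The reduction in Theorem 5.5 follows that pattern.

## 7 Extensions

We close with some questions that our results leave open.

- One could let each player see the order of his own messages. Player $a$ in Example 3.1 would then remember that he heard from $b$ first. Which structures are distributive in that semantics?
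- Telling and forwarding are the extreme cases of a model in which only designated players may forward. Our proofs let every member of a hyperarc send to it, so the intermediate cases need a separate analysis.
- Theorem 5.4 assumes that the hyperarcs are listed explicitly. The complexity of deciding distributivity for succinctly described hypergraphs remains to be determined.
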